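# Worst-case cost of the asynchronous Richardson method with finite message buffers for the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the work that the asynchronous projected Richardson method can do before a local convergence test with tolerance $\varepsilon$ silences it. Delays are arbitrary, and each channel delivers in order and holds at most $q$ messages. The problem is fixed and $\varepsilon\to0$. Assume a block M-matrix condition, a small step, and a strongly connected network with $m$ channels and cyclomatic number $\beta$. Then $O(q^\beta\log^m(1/\varepsilon))$ messages are sent and $O(q^\beta\log^{m+1}(1/\varepsilon))$ relaxations exceed the tolerance. On every such network, some problem attains both orders when $q$ is below a small power of $1/\varepsilon$.

We then treat the finite difference obstacle problem split into slabs, with a step that makes the iteration monotone and the obstacle as initial guess. For $q$ below a small power of $1/\varepsilon$, the worst-case number of these relaxations has order $q^{w-1}\log^{2w-1}(1/\varepsilon)$, where $w\ge1$ is the largest number of slabs met by a component of the non-contact set. For all $q$, we determine it up to a factor $\varepsilon^{o(1)}$.

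**Keywords:** asynchronous iterations, obstacle problem, termination, message complexity, finite buffers

## 1. Introduction

A discretized obstacle problem asks for a vector $u^*$ such that
$$u^*\ge\phi,\qquad Au^*-f\ge0,\qquad \langle Au^*-f,\,u^*-\phi\rangle=0 .$$
This is the case $K=\{v\ge\phi\}$ of the variational inequality
$$u^*\in K,\qquad \langle Au^*-f,\,v-u^*\rangle\ge0\quad\text{for all }v\in K. \tag{1}$$
Spitéri and Chau [10] solve (1) by an asynchronous projected Richardson method. They prove convergence under a block M-matrix assumption and run the method on a three-dimensional problem cut into slices.

Their program has two features that play no part in their proof. A sending is skipped while the previous one is pending, so a channel holds a bounded number of messages. Also, a processor that has converged locally stays silent. How much can such a program compute and send before it falls silent, if nothing is assumed about the delays? For comparison, with tolerance $\varepsilon$ and $L=\ln(1/\varepsilon)$, the synchronous method needs $O(L)$ relaxations.

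Finite termination under local tests is studied in [3] and [9]. Convergence rates, such as those of [7], require control of the delays. The message bounds of [11] are averages under probabilistic assumptions. A residual argument, as used for push methods [1], gives counts of order $1/\varepsilon$ for any order of the updates.

The closest work is that of Chazelle [4, 5]. For symmetric averaging among $P$ agents without message delays, he shows that the worst-case number of steps involving a distance of at least $\varepsilon$ has order $L^{P-1}$. We borrow his device of bounding a sum of $\sigma$-th powers and taking $\sigma=1/L$. His lower bounds, like ours, use nested schedules. To our knowledge, the effect of the buffer capacity and of the obstacle has not been determined.

We obtain three results for a fixed problem and first-in first-out channels of capacity $q$.

- Under the assumptions of [10], on a strongly connected network, each channel costs at most one factor $L$ and each independent cycle at most one factor $q$. This is sharp on every such network for $q$ up to a small power of $1/\varepsilon$ (Propositions 1 and 2).
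- For the test problem of [10], with a monotone step, started from the obstacle, and with $q$ in such a range, the exact exponents are given by the width of the non-contact set (Proposition 3).
- For the same problem and every $q$, the power of $1/\varepsilon$ is given by a max–min formula over nested subsets of the non-contact set (Proposition 4).

Section 2 describes the model and treats general networks. Section 3 is devoted to the test problem.

## 2. Complexity analysis

### 2.1. Preliminaries and background

Let $V=\prod_{a=1}^\alpha V_a$ be a product of Hilbert spaces and $K=\prod_a K_a$ a product of nonempty closed convex sets. Let $A=(A_{ab})$ be a bounded linear operator on $V$, with block rows $A_a$. As in [10], assume that, for a nonsingular M-matrix $N=(n_{ab})$,
$$\langle A_av,v_a\rangle\ge\sum_b n_{ab}\|v_a\|\,\|v_b\|\qquad\text{for all }a\text{ and all }v\in V. \tag{2}$$
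The solution of (1) is the fixed point of $F(v)=\operatorname{proj}_K(v-\delta(Av-f))$. Let $J$ be the Jacobi matrix of $N$, $\underline n=\min_a n_{aa}$ and $M=\max_a\|A_a\|$. We take
$$0<\delta<2\underline n\,(1-\rho(J))/M^2 , \tag{3}$$
a range that contains the one in [10].

The blocks are shared among $P\ge2$ processors. There is a *channel* $j\to i$, for $j\ne i$, when $A_{ab}\neq0$ for some block $a$ of $i$ and some block $b$ of $j$. The resulting network $G$ is assumed strongly connected. It has $m$ channels and cyclomatic number $\beta=m-P+1$.

Given $v$, processor $i$ goes through its blocks in increasing order and replaces $v_a$ by $F_a(v)$. Let $\Phi_i(v)$ be the resulting subvector, and let $\Phi=(\Phi_i)$.

Each processor stores its own subvector and one copy for each incoming channel. Initially all these come from a vector $u^0$, and the channels are empty. An *execution* is a finite sequence of events of three kinds.

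- A *relaxation* of $i$ replaces its subvector by $\Phi_i$ evaluated at its stored data.
- A *sending* on $j\to i$ appends the subvector of $j$ to the channel, which must hold fewer than $q$ messages.
- A *receipt* on $j\to i$ removes the oldest message, which becomes the copy held by $i$.

The order of the events is otherwise arbitrary. A relaxation is *significant* if it changes the subvector by more than $\varepsilon$ in norm. We express the silence of converged processors by the following rule.

> **(R)** Each sending is preceded by a significant relaxation of the sender, made after the previous sending on that channel, if any.

Let $\mathrm{Rel}(\varepsilon,q)$ and $\mathrm{Mes}(\varepsilon,q)$ be the suprema of the numbers of significant relaxations and of sendings over all executions obeying (R).

**Remark:** The executions built for our lower bounds obey stricter rules. A processor sends only if its latest relaxation was significant, and every relaxation that changes anything is significant. So the results do not depend on whether small updates are applied or discarded.

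Constants $C,c>0$ and $\theta\in(0,1)$ may change from line to line. They depend on the problem, the step, the partition and $u^0$, but not on $\varepsilon$, $q$ or the execution. The symbol $\asymp$ means equality up to such constants. We write $[v]=(\|v_a\|)_a$.

**Lemma 1** *Under (2) and (3), there is a matrix $T\ge0$ with $\rho(T)<1$ such that*
$$[\Phi(v)-\Phi(v')]\le T\,[v-v']. \tag{4}$$
*When $T$ is partitioned by processors, $T_{ij}=0$ unless $i=j$ or $j\to i$ is a channel.*

**Proof:** Taking $v$ supported on block $a$ in (2) gives $\langle A_{aa}x,x\rangle\ge n_{aa}\|x\|^2$. Hence
$$\|I-\delta A_{aa}\|\le(1-2\delta n_{aa}+\delta^2M^2)^{1/2}\le1-\delta n_{aa}+\delta^2M^2/2 .$$
Taking $v$ supported on two blocks, with $v_a=tx$ and $t\downarrow0$, gives $\|A_{ab}\|\le-n_{ab}$ for $b\ne a$. So the matrix $R=(\|(I-\delta A)_{ab}\|)$ satisfies $R\le(1+\delta^2M^2/2)I-\delta N$.

For $\tau>\rho(J)$ there is a vector $\gamma>0$ with $J\gamma\le\tau\gamma$. If $\tau$ is close to $\rho(J)$, then (3) gives $R\gamma\le\kappa\gamma$ with $\kappa<1$.

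Let $R_-$ keep the entries $R_{ab}$ for which $b<a$ and both blocks lie on one processor. Projections are nonexpansive, so (4) holds with
$$T=(I-R_-)^{-1}(R-R_-). \tag{5}$$
This matrix has the stated zero blocks. Finally, $(R-R_-)\gamma\le\kappa(I-R_-)\gamma$ gives $T\gamma\le\kappa\gamma$. ∎

### 2.2. Upper bounds

Let $T\ge0$ be any matrix with $\rho(T)<1$ and the zero blocks of Lemma 1. A *packet* is a nonnegative vector $y$ indexed by the indices of one processor. Its *size* $|y|$ is the sum of its components.

The *packet system* of $T$ has a packet $r_i$, the *residual*, at each processor. On each channel $e$ it has a packet $o_e$, the *outbox*, and a queue of at most $q$ packets. Each event moves one packet $y$.

- A relaxation of $i$ moves $y=r_i$. It adds $y$ to every outbox of $i$ and sets $r_i=T_{ii}y$.
- A sending on $e$ moves $y=o_e$ to the end of the queue and sets $o_e=0$.
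- A receipt on $j\to i$ removes the oldest packet $y$ and adds $T_{ij}y$ to $r_i$.

The *size of an event* is the size of the packet it moves.

Start with $r_i=[\Phi_i(u^0)-u^0_i]$, zero outboxes and empty queues, and follow an execution. By (4) and the triangle inequality, every event preserves three componentwise bounds:

- $r_i$ bounds the change that a relaxation of $i$ would make;
- $o_e$ bounds the change in the sender since the last sending on $e$;
- each queued packet bounds the difference between its message and the preceding one, or the initial value.

Thus a significant relaxation has size greater than $\varepsilon$. Under (R), so does the receipt of any message.

For a fixed sequence of events, which we call a *schedule*, the packet system is linear. Hence, if $\chi$ is subadditive, a sum $\sum\chi(|y|)$ over events is at most the total of the sums produced by each input alone. We refer to this as *superposition*.

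A *walk* $\omega=(i_0,\dots,i_l)$ of length $l$ is a sequence of processors in which each step is either a stay or a *hop* along a channel. Put $T_\omega=T_{i_li_{l-1}}\cdots T_{i_1i_0}$. The sum of the $T_\omega$ over the walks of length $l$ from $j$ to $i$ is $(T^l)_{ij}$, whose entries are at most $C\theta^l$.

A *unit run* on a subnetwork $H$ is a finite schedule on $H$, started with one packet $y_0$ of size 1 in a residual. All other packets are zero, but the queues need not be empty. Whatever leaves $H$ is discarded.

A channel is *crossed* during an interval if the interval contains, in this order, a relaxation of its sender, a sending on it, and the receipt of that message. We cut a run into *phases* $0,1,2,\dots$. A phase closes with the first receipt by which all channels of $H$ have been crossed since its start. The last phase may be incomplete.

**Lemma 2** *In a unit run, the following hold.*

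*(a) Every packet is a sum of terms $T_\omega y_0$. A given walk occurs in at most one relaxation, and in at most $m$ packets at any instant.*

*(b) If $H$ is strongly connected and has at least two processors, the total size of the packets is at most $C\theta^k$ at every instant from the start of phase $k$ on.*

*(c) For such $H$, each phase has a channel $e$ such that, apart from the closing receipt, nothing that enters $o_e$ during the phase is received during the phase.*

**Proof:** A relaxation replaces the term of $\omega$ in the residual by the term of $\omega$ followed by a stay. It also puts one copy of the term of $\omega$ in each outbox. A receipt extends that copy by a hop. Every walk of positive length has a unique parent, which proves (a).

In a complete phase, every processor relaxes. Since delivery is in order, everything initially in an outbox or a queue is received. Suppose all walks present have length at least $l$. After one phase, those in residuals have length at least $l+1$, and after two phases all do. By (a), the total size from phase $k$ on is at most $m\sum_{l\ge\lfloor k/2\rfloor}|T^ly_0|$. This proves (b).

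For (c), take a channel that is not crossed once the closing receipt, if any, is removed. ∎

We use (c) as follows. A packet present at the start of a phase undergoes at most one receipt before it lies in a residual. From then on, apart from the closing receipt, it contributes to the relaxations and receipts of that phase as it would in $H-e$.

**Lemma 3** *Let $H$ be strongly connected, with $p$ processors and cyclomatic number $b$. For $0<\sigma\le1$, put $E(H)=q^b\sigma^{-(b+p)}$. Every unit run on $H$ satisfies*
$$\sum_{\text{relaxations}}|y|^\sigma\le C\,E(H),\qquad \sum_{\text{receipts}}|y|^\sigma\le C\sigma E(H),$$
*with $C$ independent of $\sigma$ and $q$.*

**Proof:** We use induction on the number of channels, and the inequality $\sum_{k\ge0}\theta^{k\sigma}\le1/((1-\theta)\sigma)$. If $p=1$, there are no receipts, and the first sum is at most $\sum_l|T^ly_0|^\sigma\le C/\sigma$.

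Let $p\ge2$, and first consider a unit run on $H-e$. Let $H_1,\dots,H_t$ be the strongly connected components of $H-e$, in topological order. Their cyclomatic numbers sum to at most $b-1$. This is clear if $t=1$. If $t\ge2$, it follows because at least $t$ channels of $H$ join different components. Therefore
$$E(H_1)\cdots E(H_t)\le(\sigma/q)\,E(H). \tag{6}$$

Let $X_l$ be the sum of $|y|^\sigma$ over the relaxations in $H_l$. A packet received from an earlier component is a sum of packets moved by relaxations there, each used at most once per channel. So the inputs to $H_l$ have a sum of $\sigma$-th powers at most $C(1+X_1+\dots+X_{l-1})$. Superposition and the induction hypothesis give
$$X_l\le CE(H_l)(1+X_1+\dots+X_{l-1}).$$
It follows that $X_1+\dots+X_l\le CE(H_1)\cdots E(H_l)$.

The receipts internal to $H_l$ contribute at most $C\sigma E(H_1)\cdots E(H_l)$. So do the receipts from earlier components, because $\sigma E(H_l)\ge1$. By (6), the two sums for $H-e$ are at most $C(\sigma/q)E(H)$ and $C(\sigma^2/q)E(H)$.

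Now consider a unit run on $H$. At the start of phase $k$ there are at most $Cq$ packets, each of size at most $C\theta^k$. By Lemma 2(c) and superposition, this phase contributes at most $Cq\theta^{k\sigma}$ times the bounds for $H-e$. This also covers the first receipts of those packets and the closing receipt, since $(\sigma^2/q)E(H)\ge1$. Summing over $k$ completes the proof. ∎

**Proposition 1** *Assume (2) and (3), and let $G$ be strongly connected. For all $q\ge1$ and $L=\ln(1/\varepsilon)\ge1$,*
$$\mathrm{Rel}(\varepsilon,q)\le Cq^\beta L^{m+1},\qquad \mathrm{Mes}(\varepsilon,q)\le Cq^\beta L^{m}.$$

**Proof:** Extend the execution by receiving all pending messages. The number of events of size greater than $\varepsilon$ is at most $\varepsilon^{-\sigma}\sum|y|^\sigma$. Apply Lemma 3 to each initial residual, with $H=G$ and $\sigma=1/L$. Then $\varepsilon^{-\sigma}$ is constant, and $\beta+P=m+1$. ∎

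### 2.3. Lower bounds

We continue to work in the packet system of $T$. A schedule is *prompt* if its sendings occur directly after relaxations of the sender, with at most one sending per channel after each relaxation.

A *subsystem* is a matrix $0\le B\le T$ that vanishes outside $Y\times Y$ for some nonempty index set $Y$, and is irreducible with positive diagonal on $Y$. Its *arcs* are the pairs $x\to x'$ with $B_{x'x}>0$. Its processors are those that meet $Y$, and its channels are those that carry one of its arcs.

With $\|\cdot\|$ denoting the largest entry, define
$$s(B)=\inf\Big\{\sigma>0:\ \sum_\omega\|B_\omega\|^\sigma<\infty\Big\}.$$
Critical exponents of this kind are classical in dimension theory [6, 8].

If $B$ has one processor, then $s(B)=0$. Otherwise, at any index $x$ there are two different closed walks of equal length with $(B_\omega)_{xx}>0$, one of them constant. Their concatenations show that $s(B)>0$. In all cases $s(B)<1$, because Hölder's inequality bounds the sum over the walks of length $l$ by $P^{(l+1)(1-\sigma)}(C\theta^l)^\sigma$.

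The *charge* at $x$ is the $x$-component of the residual. A *move* along an arc $x\to x'$ is a relaxation of the processor of $x$. If the arc lies on a channel, that channel must be empty, and the relaxation is followed by a sending and a receipt on it. A charge $z$ at $x$ leaves, after the move, charges at least $cz$ at both $x$ and $x'$.

The next lemma fills a buffer with packets that are all fairly large.

**Lemma 4** *Let an arc of a subsystem $B$ start at $x$ and lie on a channel $e$. Let $0<\sigma<s(B)$, and let $\nu\le q$ be a positive integer. Suppose that the channels of $B$ are empty and that some index of $B$ has charge at least $z$. Then there is a prompt schedule on the processors and channels of $B$ such that:*

- *every relaxation has size at least $c_\sigma z\nu^{-1/\sigma}$;*
- *at the end, $e$ holds $\nu$ packets with $x$-component at least $c_\sigma z\nu^{-1/\sigma}$, and the other channels of $B$ are empty.*

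**Proof:** *Choice of walks.* Take $\sigma<\sigma'<s(B)$. For infinitely many $l$, the sum of $\|B_\omega\|^{\sigma'}$ over the walks of length $l$ is at least $l^{-2}$. Since $\|B_\omega\|\le C\theta^l$, the corresponding sum of $\|B_\omega\|^\sigma$ grows exponentially along these $l$.

Nonzero values of $\|B_\omega\|$ lie in $[c^l,C]$. Classify the walks by the dyadic interval containing this value, by the position of the largest entry, and by the number of hops. There are $O(l^2)$ classes. So there is a class of $D$ walks, with largest entries at least $\tau$, for which $D\tau^\sigma$ is as large as we please.

Join these walks to $x$ at both ends by fixed paths of bounded length. We obtain, once and for all, $D\ge2$ distinct closed walks, with equal lengths and equal numbers of hops, such that $(B_\omega)_{xx}\ge D^{-1/\sigma}$.

Let $t$ be least with $D^t\ge\nu$. Choose $\nu$ distinct concatenations of $t$ of these walks. Each has $(x,x)$ entry at least $(D\nu)^{-1/\sigma}$. Append the hop $e$ to each, and call the resulting family $\mathcal W$.

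*The schedule.* First bring a charge $cz$ to $x$ by boundedly many moves. Each prefix of a walk in $\mathcal W$ that ends with a hop will be represented by one message.

To *process* a prefix $\omega$ ending at processor $i$, receive its message, if it has one. Then relax $i$ repeatedly. After the $k$-th relaxation, send one message on each channel by which some extension of $\omega$ in $\mathcal W$ leaves $i$ after exactly $k-1$ stays. Stop after the last such sending.

Process the prefix of length zero first. Then process the represented prefixes in the order in which their messages were sent, leaving the members of $\mathcal W$ unprocessed. This order respects every queue. It treats prefixes by increasing number of hops, so the members of $\mathcal W$ come last and block no other message.

No prefix in transit extends another, so at most $\nu\le q$ messages are ever in transit. At the end, exactly the $\nu$ messages of $\mathcal W$ remain. They lie on $e$ and have the required $x$-components. Finally, each relaxation contains the term of a prefix of one of the chosen concatenations. The products $B_\omega$ are uniformly bounded, so this term has size at least $c_\sigma z\nu^{-1/\sigma}$. ∎

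Let $B'\le B$ be subsystems. An *ear of length $l\ge1$* of $B$ over $B'$ is a path $x_0\to\dots\to x_l$ of arcs of $B$ with three properties:

- $x_0$ and $x_l$ are indices of $B'$, possibly equal;
- $x_1,\dots,x_{l-1}$ lie on distinct processors that do not belong to $B'$;
- the arcs lie on $l$ distinct channels that do not belong to $B'$.

**Lemma 5** *Let $B_0\le\dots\le B_b$ be subsystems, where $B_0$ has one processor and $B_k$ has an ear of length $l_k$ over $B_{k-1}$. Put $\mu=\sum_k l_k$. Start with empty channels and a fixed positive charge at an index of $B_b$. There is $\xi_0>0$ such that, for small $\varepsilon$ and $q\le\varepsilon^{-\xi_0}$, some prompt schedule has at least $cq^bL^{\mu+1}$ relaxations, and all its relaxations have size at least $\varepsilon^{1/2}$. If $b\ge1$, it also has at least $cq^bL^\mu$ sendings.*

**Proof:** Fix an integer $g\ge1$. We define procedures $\mathcal P_k$ that use only the processors and channels of $B_k$. Each starts from a charge $z$ at any index of $B_k$, and begins and ends with those channels empty.

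The procedure $\mathcal P_0$ relaxes its processor $g$ times.

For $k\ge1$, let $x_0\to\dots\to x_l$ be the ear and $e$ its first channel. Let $\mathcal Q_l$ be a call of $\mathcal P_{k-1}$. For $1\le j<l$, let $\mathcal Q_j$ repeat the following $g$ times: move along $x_j\to x_{j+1}$, then call $\mathcal Q_{j+1}$. The procedure $\mathcal P_k$ has three steps.

1. Fill $e$ with $q$ packets by Lemma 4, taking $\sigma=s(B_k)/2$.
2. Repeat $qg$ times: receive on $e$, then call $\mathcal Q_1$. In each repetition, just before the first call of $\mathcal P_{k-1}$, move the charge from $x_l$ to $x_0$ within $B_{k-1}$, relax the processor of $x_0$, and send on $e$.
3. Receive the packets left on $e$.

In step 2, each packet received on $e$ is replaced after boundedly many moves. So the $x_0$-component of its replacement is at least $c$ times its own. The queue is renewed $g$ times, hence all these components are at least $c^{g+1}zq^{-1/\sigma}$.

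The inner calls of $\mathcal Q_j$ never relax the processor of $x_j$. So the charge at $x_j$ loses at most a factor $c^g$ during $\mathcal Q_j$. By induction on $k$, all relaxations in $\mathcal P_k$ have size at least $z(q2^g)^{-C_k}$, for a constant $C_k$.

The procedure $\mathcal P_k$ calls $\mathcal P_{k-1}$ exactly $qg^{l_k}$ times, and each call follows its own receipt on the last channel of the ear. Thus $\mathcal P_b$ has at least $q^bg^{\mu+1}$ relaxations and, if $b\ge1$, at least $q^bg^\mu$ sendings. Take $\xi_0=1/(5C_b)$ and $g=\lfloor\xi_0L/\ln2\rfloor$. ∎

**Proposition 2** *Let $G$ be any strongly connected network, with one scalar unknown per processor. Let $A$ be any nonsingular M-matrix whose network is $G$. Take $K=\{v\ge0\}$, $f>0$, $u^0=0$, and $\delta<1/\max_iA_{ii}$ satisfying (3) with $N=A$. There is $\xi_0>0$ such that, for small $\varepsilon$ and $1\le q\le\varepsilon^{-\xi_0}$,*
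$$\mathrm{Rel}(\varepsilon,q)\asymp q^\beta L^{m+1},\qquad \mathrm{Mes}(\varepsilon,q)\asymp q^\beta L^m .$$

**Proof:** Condition (2) holds with $N=A$, so Proposition 1 gives the upper bounds.

On $K$ we have $\Phi(v)=Tv+\delta f$, where $T=I-\delta A\ge0$ has positive diagonal. So the packets equal the true increments, and the initial residual $\delta f$ is positive.

A strongly connected digraph can be built from one vertex by adding $\beta$ directed ears [2]. Each ear is a directed path or cycle whose ends are old and whose arcs and inner vertices are new. Let $B_k$ keep the entries of $T$ on the vertices and channels present after $k$ ears. Lemma 5 applies with $b=\beta$ and $\mu=m$. Its schedule is prompt and all its relaxations are significant, so it obeys (R). ∎

## 3. Results for the obstacle problem

### 3.1. Test problem

As in [10], let $A$ be the seven-point discretization of $-\Delta$ on the unit cube, with Dirichlet conditions, $n^3$ unknowns and $h=1/(n+1)$. The blocks are the $n$ slices of the grid. Each processor owns a *slab* of consecutive slices, so the network is a path with channels in both directions. The grid functions $f$ and $\phi$ are arbitrary, and $K=\{v\ge\phi\}$. In place of (3), we assume
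$$0<\lambda:=\delta/h^2<1/6,\qquad u^0=\phi . \tag{7}$$

Let $Z=\{x:u^*_x>\phi_x\}$ be the non-contact set. We suppose it nonempty, since otherwise $u^0=u^*$. Connectedness refers to the grid. The *width* of a connected set is the number of slabs it meets.

The matrix $R=I-\delta A$ is nonnegative and irreducible, with positive diagonal and $\rho(R)<1$. For $Y\subset Z$, let $R^Y$ keep the entries of $R$ in $Y\times Y$. Let $T^Y$ be obtained from $R^Y$ by (5), where $R_-$ now consists of the dependences on earlier slices of the same slab.

The argument of Lemma 1, with the Perron vector of $R$, gives $\rho(T^Y)<1$. Expanding (5) in powers of $R_-$ gives three further facts.

- $T^Y$ increases with $Y$, and $T^Y\ge(1-6\lambda)R^Y$.
- $T^Y$ is the direct sum of the matrices of the components of $Y$.
- The restriction of $T^Y$ to a union $U$ of slabs is $T^{Y\cap U}$.

In particular, for connected $Y$, the matrix $T^Y$ is a subsystem of $T^Z$. We write $s(Y)=s(T^Y)$. This exponent is nondecreasing in $Y$ and vanishes exactly when $Y$ has width one.

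**Lemma 6** *Assume (7). The increments of every execution are bounded pointwise by the packet system of $T^Z$. Moreover, there is a fixed execution, obeying (R) for small $\varepsilon$, after which the channels are empty, all copies are current, and the true residual is positive on $Z$. The packet system started from this residual gives all later increments exactly.*

**Proof:** The map $\Phi$ is order preserving, $\Phi(\phi)\ge\phi$ and $\Phi(u^*)=u^*$. So all stored values remain between $\phi$ and $u^*$, and nothing changes outside $Z$. On this order interval, (4) holds pointwise with $T^Z$. This proves the first claim.

Now perform synchronous rounds in which only the processors that changed send. They compute $u^t=\Phi^t(\phi)$, which increases to $u^*$. For $x\in Z$,
$$u^*_x-u^{t+1}_x\ge\min\{u^*_x-\phi_x,\ (1-6\lambda)(u^*_x-u^t_x)\},$$
so $u^t<u^*$ on $Z$ for all $t$.

Fix $t$ with $u^t>\phi$ on $Z$. The order interval between $u^t$ and $u^*$ is invariant, and there the projection is inactive on $Z$. So $\Phi$ is affine on this interval, with linear part $T^Z$, and the packet system is exact.

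The residual $(I-T^Z)(u^*-u^t)$ is nonnegative, and it is nonzero on each component of $Z$. Each further round multiplies it by $T^Z$, so after finitely many rounds it is positive on $Z$. The finitely many nonzero relaxations made so far are significant when $\varepsilon$ is small. ∎

### 3.2. Short buffers

**Proposition 3** *Assume (7), and let $w$ be the largest width of a component of $Z\ne\emptyset$. There is $\xi_0>0$ such that, for small $\varepsilon$ and $1\le q\le\varepsilon^{-\xi_0}$,*
$$\mathrm{Rel}(\varepsilon,q)\asymp q^{w-1}L^{2w-1}.$$

**Proof:** The packet system splits over the components of $Z$. A component of width $k$ lives on a path of $k$ processors, whose cyclomatic number is $k-1$. Lemma 3 with $\sigma=1/L$ and superposition give the upper bound.

For the lower bound, take a component of width $w$. Build it one point at a time, keeping it connected. Each new point raises the width by at most one. Let $Y_k$ be the last set of width $k$ in this process.

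For $k<w$, the next point $x'$ lies in a new slab and is adjacent to some $x\in Y_k$. So $x\to x'\to x$ is an ear of length 2 of $T^{Y_{k+1}}$ over $T^{Y_k}$. After the execution of Lemma 6, apply Lemma 5 with $b=w-1$ and $\mu=2w-2$. For small $\varepsilon$, relaxations of size at least $\varepsilon^{1/2}$ are significant, so (R) holds. ∎

### 3.3. Buffers of arbitrary capacity

A *tower* is a sequence $Y_1\subset\dots\subset Y_k$ of connected subsets of $Z$ in which $Y_j$ has width $j$. Its exponents $s_j=s(Y_j)$ satisfy $0=s_1<s_2\le\dots\le s_k<1$. Define
$$\Psi(\varepsilon,q)=\max_{\text{towers}}\ \min_{1\le j\le k}\ \varepsilon^{-s_j}\,q^{\sum_{l>j}(1-s_j/s_l)} . \tag{8}$$

**Proposition 4** *Assume (7) and $Z\neq\emptyset$. For every $\eta>0$ there is $\varepsilon_0>0$ such that, for all $\varepsilon<\varepsilon_0$ and all $q\ge1$,*
$$\varepsilon^{\eta}\,\Psi(\varepsilon,q)\le\mathrm{Rel}(\varepsilon,q)\le\varepsilon^{-\eta}\,\Psi(\varepsilon,q).$$

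**Proof:** *Step 1: another form of (8).* For $X\ge1$, put
$$\psi_s(X)=\min(q,X^s),\qquad (U*W)(X)=\sup_{1\le X'\le X}U(X')\,W(X/X').$$
The product $*$ is associative and commutative, and $\psi_0*W=W$ for nondecreasing $W$. We claim that the minimum in (8) equals
$$(\psi_{s_1}*\dots*\psi_{s_k})(1/\varepsilon)=\max\Big\{\prod_l\psi_{s_l}(X_l):\ X_l\ge1,\ \prod_lX_l=1/\varepsilon\Big\}. \tag{9}$$
Indeed, $\psi_{s_l}(X_l)\le X_l^{s_j}$ for $l\le j$, and $\psi_{s_l}(X_l)\le X_l^{s_j}q^{1-s_j/s_l}$ for $l>j$. So (9) is at most the minimum.

For equality, set $X_l=q^{1/s_l}$ for $l=k,k-1,\dots$, as long as $l\ge2$ and the product stays at most $1/\varepsilon$. Give the remaining factor to the next index $j$, and set the other $X_l$ equal to 1. All the inequalities for this $j$ are then equalities.

*Step 2: lower bound.* Take a tower and numbers $X_j$ that attain (8) and (9). For $j=k,\dots,2$, enlarge $Y_{j-1}$ to the component containing it in the part of $Y_j$ that lies in the slabs of $Y_{j-1}$. This lowers no exponent. Since $Y_j$ is connected, it now has a point in its new slab that is adjacent to $Y_{j-1}$. Let $e_j$ be the channel carrying the arc from that point into $Y_{j-1}$.

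Fix $0<\zeta<1$, and put
$$\sigma_j=(1-\zeta)s_j,\qquad \nu_j=\big\lfloor\psi_{s_j}(X_j)^{(1-\zeta)^2}\big\rfloor .$$
Procedure 1 is a single relaxation. For $j\ge2$, procedure $j$ first puts $\nu_j$ packets on $e_j$, by Lemma 4 applied to $T^{Y_j}$ and $\sigma_j$. It then receives them one at a time, and calls procedure $j-1$ after each receipt. These calls do not use $e_j$.

Run procedure $k$ after the execution of Lemma 6. Every relaxation has size at least
$$c_\zeta\prod_{j\ge2}\nu_j^{-1/\sigma_j}\ge c_\zeta\,\varepsilon^{1-\zeta},$$
so it is significant for small $\varepsilon$. Since $\Psi\le1/\varepsilon$, the number of relaxations is at least
$$\prod_j\nu_j\ge2^{-k}\Psi^{(1-\zeta)^2}\ge2^{-k}\varepsilon^{2\zeta}\Psi .$$
Choosing $\zeta<\eta/2$ gives the lower bound.

*Step 3: a composition inequality.* For connected $Y$ and $X>0$, let $W_Y(X)$ be the supremum of $\sum_{\text{relaxations}}\min(1,X|y|)$. The supremum is over the unit runs of $T^Y$ on the processors meeting $Y$, with $y_0$ supported in $Y$. When $Y$ has width at least two, let $W_Y^-$ be the same supremum over the networks obtained by deleting one channel.

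Each of these functions $W$ is nondecreasing, with $W(1)\ge1$ and $W(tX)\le tW(X)$ for $t\ge1$. By Lemma 2(a), $W(X)\le CX$. Under superposition, an input $y$ contributes at most $W(X|y|)$.

Suppose that a family of packets of size at most $C$ satisfies $\sum\min(1,X|y|)\le U(X)$ for all $X\ge1$. Then
$$\sum W(X|y|)\le C(1+\ln X)\,(U*W)(X)\qquad(X\ge1). \tag{10}$$
Indeed, the packets with $|y|\le1/X$ contribute at most $CU(X)$. Each other packet satisfies $2^{-j-1}<\min(1,|y|)\le2^{-j}$ for some integer $j$ with $1\le2^j\le X$. There are at most $2U(2^j)$ packets for a given $j$, and each contributes at most $CW(X/2^j)$.

*Step 4: upper bound.* Write $U\preceq W$ if, for every $\eta>0$, we have $U(X)\le C_\eta X^\eta W(X)$ for all $X\ge1$ and $q\ge1$. This relation is compatible with $*$. We prove by induction on the width $k$ of $Y$ that
$$W_Y\preceq\max_{\text{towers ending at }Y}\ \psi_{s_1}*\dots*\psi_{s_k}. \tag{11}$$
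For $k=1$, we have $W_Y(X)\le\sum_l\min(1,CX\theta^l)\le C(1+\ln X)$.

Let $k\ge2$ and $s(Y)<\sigma\le1$. At the start of phase $t$ of a unit run, there are at most $Cq$ packets. By Lemma 2, their total size is at most $C\theta^t$, and $\sum|y|^\sigma\le C\sum_\omega\|T^Y_\omega\|^\sigma<\infty$. So the family of all packets present at the starts of phases satisfies
$$\sum\min(1,X|y|)\le C_\sigma\sum_t\min(q,X^\sigma,\theta^tX)\le C_\sigma(1+\ln X)\,\psi_\sigma(X).$$
Apply Lemma 2(c) and (10). Since $\sigma$ may be arbitrarily close to $s(Y)$, we get $W_Y\preceq\psi_{s(Y)}*W_Y^-$.

Deleting a channel cuts the slabs into two intervals, with flow between them in one direction only. On each side, the system splits over the components of the part of $Y$ on that side. By superposition, each packet moved by a relaxation in an upstream component may be treated as a separate input downstream. A second use of (10) gives
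$$W_Y\preceq\max_{Y',Y''}\ \psi_{s(Y)}*W_{Y'}*W_{Y''}, \tag{12}$$
where $Y'$ and $Y''$ range over the components on opposite sides of a cut.

Their widths satisfy $k'+k''\le k$. By induction, we may replace $W_{Y'}$ and $W_{Y''}$ in (12) by the products of two towers ending at $Y'$ and $Y''$. It remains to dominate the result by the product of a single tower.

By commutativity, assume $s(Y')\ge s(Y'')$. Extend the tower of $Y'$ to a tower ending at $Y$, by adding points one at a time as in Proposition 3. This inserts $k-k'-1\ge k''-1$ sets strictly between $Y'$ and $Y$. Their exponents are at least $s(Y')$, so they dominate the $k''-1$ nonzero exponents of the tower of $Y''$. Raising an exponent or inserting a factor $\psi_s$ cannot decrease a $*$-product. This proves (11).

Finally, Lemma 6 and superposition give $\mathrm{Rel}(\varepsilon,q)\le C\sum_YW_Y(1/\varepsilon)$, where $Y$ runs over the components of $Z$. Together with (9) and (11), this is the upper bound. ∎

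**Remark:** If $w\ge2$, Proposition 4 also holds for $\mathrm{Mes}$. Rule (R) gives $\mathrm{Mes}\le2\,\mathrm{Rel}$. In Step 2 we may take $k\ge2$, and then each call of procedure 1 follows its own receipt.

### 3.4. An explicit example

Take one slice per processor and suppose there is no contact, as happens for $\phi=0$ and $f>0$. The off-diagonal blocks of $T^Z$ between neighbouring slices equal $\lambda I$. The diagonal blocks are all equal and symmetric, with spectral norm $d=1-6\lambda+4\lambda\cos\pi h$.

The best towers consist of whole slices. For $j$ consecutive slices, measure the products $T_\omega$ in the spectral norm, which does not change $s$. The sum of their $\sigma$-th powers over the walks of length $l$ is then the sum of the entries of $(d^\sigma I+\lambda^\sigma\Gamma_j)^l$, where $\Gamma_j$ is the adjacency matrix of a path with $j$ vertices. Hence $s_j$ is the root of
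$$d^{\,s}+2\lambda^{s}\cos\frac{\pi}{j+1}=1 ,$$
and $0=s_1<s_2<\dots<s_n<1$. For $q=\lceil\varepsilon^{-\xi}\rceil$ with $\xi\ge0$, Proposition 4 gives
$$\lim_{\varepsilon\to0}\frac{\ln\mathrm{Rel}(\varepsilon,q)}{\ln(1/\varepsilon)}=\min_{1\le j\le n}\Big(s_j+\xi\sum_{l>j}\big(1-s_j/s_l\big)\Big).$$
This is a concave, piecewise linear function of $\xi$. It starts with slope $n-1$ and is constant for $\xi\ge s_n$. It has $n-1$ corners, at $\xi=(\sum_{l\ge j}1/s_l)^{-1}$ for $j=2,\dots,n$.

All these results concern the worst case for a fixed mesh. We have not tracked how the constants depend on $h$ and $P$, and the extremal executions keep some channels waiting for a long time. They therefore do not predict the timings reported in [10].

They do give a second reason for the communication scheme used there, which was chosen to limit data copying. With a bounded number of pending messages, the cost is polylogarithmic in $1/\varepsilon$ under all delays. With a capacity that grows like a power of $1/\varepsilon$, the worst-case cost under (7) also grows like a power, as soon as one component of the non-contact set meets two slabs.
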